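# Collaborative Sanitization Without Key Agreement: A Near-Square-Root Privacy Loss for Every Pooled Task

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hong, Vaidya, Lu, Karras and Goel found in experiments that holders of search logs get more utility from one joint cryptographic sanitization than from separate local ones. We prove a general form of this phenomenon. Take any efficient $r$-party protocol, without trusted setup and with any number of rounds, whose messages are computationally differentially private with constant $\epsilon$ under the addition or removal of a user. Let a curator assign the users of a log to the parties at random and run the protocol. Unless infinitely-often key agreement exists, this curator is computationally $(r^{-1/2+\eta},r^{-c})$-differentially private, for all constants $\eta,c>0$ and all sufficiently large $r$. Thus, without key agreement, the parties can do no better on any task defined on the pooled log than a curator whose privacy parameter is nearly $\sqrt r$ times smaller. The exponent $1/2$ is optimal, and key agreement removes the loss. The log and the output may have any polynomial size. Throughout, efficient parties and adversaries are non-uniform polynomial-size circuits.

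**Index Terms**—Search Log, Computational Differential Privacy, Key Agreement, Privacy Amplification, Secure Multiparty Computation

## 1 Introduction

Differential privacy allows search logs to be published with a rigorous guarantee, at a considerable cost in utility [2]. Hong et al. [1] proposed that several providers reduce this cost by sanitizing their logs together. Their protocol, CELS, uses public-key encryption to emulate one curator who holds the pooled log. In their experiments it outperforms local sanitization, in which each provider sanitizes its own log. They call the difference *boosted utility*.

Two questions follow. Does the boost belong to one sanitizer and one utility measure, or is it present for every task? And could a more ingenious interactive protocol obtain it without public-key cryptography?

Against unbounded adversaries, summation among $r$ parties is known to lose a factor $\sqrt r$ in accuracy [3], [4]. Such bounds do not cover protocols that use pseudorandom generators or other computational tools. For those protocols, public-key cryptography has been shown necessary for particular functions, chiefly the two-party XOR and inner product [5]–[9]. Haitner et al. [9] name the extension to general functionalities as the main remaining challenge.

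We give such an extension for many parties. It rests on a feature of the horizontally partitioned model of [1]: utility depends on the pooled log, and not on which provider holds which user. A curator may therefore place the users at random. We show that either this greatly amplifies privacy, or the protocol can be used for key agreement.

### 1.1 Contributions

Our results concern efficient protocols without trusted setup whose messages are private against an eavesdropper. This is weaker than privacy of each party against all the others. Efficiency is non-uniform, and io-KA means key agreement that is secure for infinitely many values of the security parameter $\kappa$.

- **Privacy.** Assume that io-KA does not exist. For constant $\epsilon$ and large $r$, random placement turns every $\epsilon$-private protocol into an $(r^{-1/2+\eta},r^{-c})$-private curator (Theorem 2). The additive term is negligible when $r\ge\kappa^{\Omega(1)}$. For a second-moment form of privacy we obtain the optimal order $\epsilon/\sqrt r$, for all $r$ and all $1/\mathrm{poly}(\kappa)\le\epsilon\le1$ (Theorem 1).
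- **Utility.** Let $r\ge\kappa^{\Omega(1)}$. Consider any pooled task that an efficient curator can solve with constant $\epsilon$, but not with parameter $r^{-1/2+\eta}$, even infinitely often. A protocol solves it with parameter $\epsilon$ infinitely often if and only if io-KA exists (Theorem 3).
- **Search logs.** Suppose that each user may pose $h$ queries and $1/\mathrm{poly}(\kappa)\le\epsilon\le1$. Without io-KA, publishing the frequent queries requires a frequency threshold $\Omega(\sqrt{rh}/\epsilon)$ (Theorem 5). A curator needs only $\sqrt h/\epsilon$, up to logarithmic factors.

The main tool is a computational version of the cut-and-paste lemma of communication complexity, valid at every inverse-polynomial scale. One application controls the effect of adding a user. Controlling the effect of removing a user takes an induction, in which each privacy bound proves the secrecy of the next key agreement protocol.

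Sec. 2 fixes the model, and Sec. 3 proves the cut-and-paste lemma. Sec. 4 proves the two amplification theorems. Secs. 5 and 6 derive the consequences for utility. Sec. 7 discusses earlier work, and Sec. 8 concludes.

## 2 Preliminaries

### 2.1 Search Log Data

All objects are indexed by $\kappa$. *Efficient* means computable by randomized circuits of size polynomial in $\kappa$. We write $\mathrm{negl}$ for a quantity that is eventually smaller than every inverse polynomial. All definitions and proofs remain valid when $\kappa$ is restricted to an infinite set.

A *history* $u$ is a string of polynomial length, such as one user's query-url pairs and their counts. A *log* is a multiset of at most $n=\mathrm{poly}(\kappa)$ histories. The logs $D$ and $D+u$ are *neighbors*.

A *protocol* $\Pi$ has $r\le\mathrm{poly}(\kappa)$ efficient parties, and party $k$ may hold any log $D_k$. The parties follow the protocol. They have independent private coins and may have public coins, but there is no other setup. The *transcript* $T$ consists of the public coins, all messages and the published output.

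### 2.2 Utility Measure

*Definition 1 (Pooled Task):* A pooled task assigns to each log $D$ a convex set of acceptable output distributions. A curator solves the task if, for every $D$, its output is within negligible statistical distance of an acceptable distribution. A protocol solves it if the same holds for every partition $D=D_1+\dots+D_r$.

A bound on an expected loss, such as the KL-divergence loss of [1], defines a pooled task. So does a bound on a failure probability.

*Definition 2 (Random Placement):* On input $D$, the curator $M_\Pi$ assigns each history independently to a uniformly random party, runs $\Pi$, and releases the transcript.

By convexity, $M_\Pi$ solves every pooled task that $\Pi$ solves.

### 2.3 Privacy Notion

A *test* is a polynomially bounded real function that, for every polynomial $p$, is approximated everywhere within $1/p$ by polynomial-size circuits. If $g(v,w)$ is a test, so is its average over any distribution of $w$. Indeed, by Hoeffding's inequality and a union bound over $v$, polynomially many samples of $w$ can be hardwired. For a signed measure $P$, we write $P[g]$ for the integral of $g$.

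*Definition 3 (Computational Differential Privacy [3], [10]):* A curator is $(\epsilon,\delta)$-CDP if, for every sequence of neighboring inputs with output distributions $P,Q$ (in either order) and every test $g$ with values in $[0,1]$,
$$P[g]\le e^\epsilon Q[g]+\delta+\mathrm{negl}.\tag{1}$$
We write $\epsilon$-CDP when $\delta=0$. A protocol is $\epsilon$-CDP if its transcript satisfies this condition whenever one party's log is replaced by a neighbor.

The parties other than $k$ jointly see every message. Privacy of each party against all the others therefore implies Definition 3.

When $\delta=0$, (1) extends by scaling to all nonnegative tests. Splitting a test into its positive and negative parts gives
$$|P[g]-Q[g]|\le(e^\epsilon-1)\,Q[|g|]+\mathrm{negl}.\tag{2}$$

Our statements quantify over all sequences of inputs and tests. By taking a worst case for each $\kappa$, they hold uniformly over inputs and over any class of tests with common size bounds. We use this whenever we average inequalities or add polynomially many of them.

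*Definition 4 (Closeness):* Distributions $P,Q$ are $\lambda$-close if, with $R=(P+Q)/2$, every test $g$ satisfies
$$|P[g]-Q[g]|\le\lambda\sqrt{R[g^2]}+\mathrm{negl}.$$

### 2.4 Key Agreement

In *key agreement on an infinite set* $\mathcal K$, two efficient parties output unbiased bits. For $\kappa\in\mathcal K$, the bits agree except with negligible probability, and every efficient eavesdropper has negligible advantage in guessing them. We say that io-KA exists if this is possible for some $\mathcal K$. The only cryptographic theorem used in our lower bounds is the following.

*Fact 1 (Holenstein [11]):* Suppose that an efficient protocol produces two unbiased bits that, for $\kappa\in\mathcal K$, agree with probability at least $0.9$. Suppose also that, conditioned on agreement, every efficient eavesdropper guesses the bit with probability at most $0.6$ for all large $\kappa\in\mathcal K$. Then key agreement exists on $\mathcal K$.

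The reduction in [11] treats each security parameter separately, which permits the restriction to $\mathcal K$.

## 3 Computational Cut-and-Paste

Consider an efficient protocol in which Alice and Bob hold bits $x$ and $y$. Let $P_{xy}$ be the distribution of the public view $V$. The identity $P_{00}(v)P_{11}(v)=P_{01}(v)P_{10}(v)$ implies that $P_{00},P_{11}$ have the same Hellinger distance as $P_{01},P_{10}$ [12]. This says nothing when $P_{01},P_{10}$ are only computationally close. We now prove a substitute.

### 3.1 Protocol

Let $z(V)$ be an efficiently computable statistic with polynomially many values, and let $p_{xy}$ be its distribution under $P_{xy}$. Assume that $p_{01}=p_{10}=w$. Let $Z$ be a nonempty set of values with $w_{\min}=\min_{z\in Z}w(z)\ge1/\mathrm{poly}$.

Algorithm 1 produces a pair of correlated bits. Its recursive step is the advantage distillation of Gander and Maurer [13], [14]. Distillation was applied to differential privacy in [7].

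**Algorithm 1** Weak Key Agreement

```
PAIR(0): repeat
  1: Alice draws a uniform bit x, and Bob draws a uniform bit y
  2: they run the protocol on (x, 1-y) and on (1-x, y),
     obtaining public views V and V'
  3: if z(V) = z(V') = z and z is in Z, then with probability
     w_min / w(z), decided by a public coin, return (x, y)

PAIR(L), for L >= 1: repeat
  4: obtain (x, y) and (x', y') from two calls to PAIR(L-1)
  5: Alice announces x XOR x', and Bob announces y XOR y'
  6: if the announcements are equal, return (x, y)
```

### 3.2 Protocol Security

*Lemma 1:* Suppose that $P_{01}$ and $P_{10}$, conditioned on $z\in Z$, are $\lambda$-close, where $\lambda\ge1/\mathrm{poly}$. If io-KA does not exist, then for all large $\kappa$,
$$\sum_{z\in Z}\frac{p_{00}(z)p_{11}(z)}{w(z)}\ge(1-1200\lambda^2)\,w(Z).\tag{3}$$

*Proof:* Suppose that (3) fails on an infinite set $\mathcal K$. There $1200\lambda^2<1$, so we can choose $N=2^L$ with $1/(400\lambda^2)\le N\le1/(200\lambda^2)$. We analyze PAIR($L$).

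**(1) Agreement.** An attempt in PAIR(0) succeeds with probability $w_{\min}w(Z)$ if $x=y$. If $x\ne y$, it succeeds with probability $w_{\min}\sum_Zp_{00}p_{11}/w$. The odds of disagreement are therefore below $1-1200\lambda^2$.

Step 6 succeeds exactly when both pairs agree or both disagree, so each level squares the odds. The final odds are at most $e^{-3}$, and the bits agree with probability above $0.95$.

**(2) Cost.** Step 6 succeeds with probability at least $1/2$. The expected number of calls to PAIR(0) is thus at most $4^L=N^2$, and each call has polynomial expected cost.

**(3) Secrecy.** Condition on final agreement. Then all $N$ surviving pairs agree, and their bits $x_1,\dots,x_N$ are independent and uniform. The key is $x_1$. The discarded attempts are independent of the surviving ones, and the surviving announcements are determined by the bits $x_i\oplus x_1$. Fix the discarded attempts and these bits. The key remains uniform.

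The eavesdropper's guess is now a test $e$, with values in $[0,1]$, of the $2N$ surviving views $V_1,\dots,V_{2N}$. Let $P,Q$ be $P_{01},P_{10}$ conditioned on $z\in Z$. The two views of each pair share a value $z$, drawn independently from $w$ conditioned on $Z$. Given these values, the views are independent, and each follows $P$ or $Q$ conditioned on its value. Flipping the key exchanges $P$ and $Q$ in every position.

For $\theta\in(0,1)$, let each position independently use its key-1 distribution with probability $\theta$, and its key-0 distribution otherwise. Put $F(\theta)=\mathbb E_\theta e$ and
$$g_i(v)=\mathbb E_\theta[e\mid V_i=v]-\mathbb E_\theta[e\mid z(V_i)=z(v)].$$
Each $g_i$ is a test, since it is an average of $e$ for each of the polynomially many values of $z$. The statistic $z$ has the same distribution under $P$ and $Q$, so the product rule gives
$$|F'(\theta)|\le\sum_{i=1}^{2N}|P[g_i]-Q[g_i]|.$$

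Given all the values of $z$, the variables $g_i(V_i)$ are independent with mean zero. They are therefore orthogonal. Also $\mathbb E_\theta[(e-\frac12)g_i]=\mathbb E_\theta g_i^2$, so Bessel's inequality gives $\sum_i\mathbb E_\theta g_i^2\le1/4$.

Let $\mu=\min(\theta,1-\theta)$. The distribution of $V_i$ is at least $2\mu$ times $(P+Q)/2$. Closeness and Cauchy–Schwarz now give
$$|F'(\theta)|\le\lambda\sqrt{2N}\sqrt{\frac1{8\mu}}+\mathrm{negl}.$$
Integrating, $|F(1)-F(0)|\le\lambda\sqrt{2N}+\mathrm{negl}\le0.1+\mathrm{negl}$. The guess is thus correct with probability at most $0.55+\mathrm{negl}$.

Finally, stop the protocol at 100 times its expected cost, with output 0, and round the probabilities in Step 3 to $\kappa$ bits. This changes the execution with probability at most $0.01+\mathrm{negl}$. Adding a public random bit to both outputs makes them unbiased. Fact 1 then gives key agreement on $\mathcal K$, a contradiction. □

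*Lemma 2:* Suppose that $P_{01}$ and $P_{10}$ are $\lambda$-close, with $\lambda\ge1/\mathrm{poly}$, and that a component $T$ of the view has the same distribution under both. If io-KA does not exist, then the distributions of $T$ under $P_{00}$ and $P_{11}$ are $100\lambda$-close.

*Proof:* Given a test $g(T)$ and a polynomial $p$, let $z(T)$ be an efficiently computable approximation within $1/p$ that has polynomially many values. Choose a polynomial $q$ so that the values with $w(z)<1/q$ have total $w$-mass at most $\lambda^2$. Let
$$Z=\{z: w(z)\ge1/q,\ p_{00}(z)p_{11}(z)<w(z)^2\}.$$

If $Z$ is nonempty, then $P_{01},P_{10}$ conditioned on $Z$ are $\lambda/\sqrt{w(Z)}$-close. Lemma 1 gives
$$\sum_Zp_{00}p_{11}/w\ge w(Z)-1200\lambda^2,$$
which also holds for empty $Z$.

On $Z$ we have $\sqrt{p_{00}p_{11}}\ge p_{00}p_{11}/w$. On the other values with $w\ge1/q$ we have $\sqrt{p_{00}p_{11}}\ge w$. Hence $\sum_z\sqrt{p_{00}p_{11}}\ge1-1201\lambda^2$, that is, $\sum_z(\sqrt{p_{00}}-\sqrt{p_{11}})^2\le2402\lambda^2$. By Cauchy–Schwarz,
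$$\Big|\sum_zz\,(p_{00}-p_{11})\Big|\le\sqrt{2402\lambda^2}\,\sqrt{2\sum_zz^2(p_{00}+p_{11})}\le100\lambda\sqrt{\sum_zz^2\,\frac{p_{00}+p_{11}}2}.$$
Since $p$ was arbitrary, the same bound holds for $g$ up to a negligible term. □

## 4 Differential Privacy Guarantee

In this section, $\Pi$ is an efficient $\epsilon$-CDP protocol with $1/\mathrm{poly}\le\epsilon\le O(1)$, and we assume that io-KA does not exist.

### 4.1 Copies and Random Cuts

Fix neighbors $D,D+u$ and a placement $D_1,\dots,D_r$ of $D$. For $B\subseteq[r]$, let $T_B$ be the distribution of the transcript when each party in $B$ adds a copy of $u$ to its log. Let $\bar T_s$ be the average of $T_B$ over the sets of size $s$.

Given the placement, $M_\Pi(D)$ has distribution $\bar T_0$ and $M_\Pi(D+u)$ has distribution $\bar T_1$. We compare these two and then average over placements. The distributions with more copies of $u$ appear only in the proof.

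Let $G$ be a set of parties of even size $m$. A *random cut* of $G$ is a uniform vector $\sigma\in\{\pm1\}^G$ with sum zero. Since $\mathbb E\sigma_j\sigma_k=-1/(m-1)$ for $j\ne k$, the Gram matrix of the coordinates has norm $m/(m-1)\le2$. Hence every function $\phi(\sigma)$ satisfies
$$\sum_{j\in G}(\mathbb E\,\phi\sigma_j)^2\le2\,\mathbb E\phi^2.\tag{4}$$

A public cut turns $\Pi$ into a two-party protocol. Alice simulates the parties with $\sigma_j=1$, Bob simulates all the others, and they publish every message.

### 4.2 Approximate Log-Convexity

Put $\gamma=38400\,e^{2\epsilon}(e^\epsilon-1)^2/r$.

*Lemma 3:* Let $r\ge4$, let $d$ be an efficient Boolean test, and put $f(s)=\bar T_s[d]$. For every polynomial $p$ and all large $\kappa$, every $s\le r/2$ with $f(s+1)\ge1/p$ satisfies
$$f(s)f(s+2)\ge(1-\gamma)f(s+1)^2.$$

*Proof:* Let $m=2\lfloor r/4\rfloor\ge r/4$. Publicly choose a uniform set $B$ of size $s$, a uniform set $G$ of size $m$ disjoint from $B$, and a random cut $\sigma$ of $G$.

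The parties in $B$ add $u$. If $x=1$, Alice also adds $u$ at a secret uniform party on her side of $G$. If $y=1$, Bob does the same on his side of $G$. The set of parties that add $u$ is uniform of size $s+x+y$, so $d(T)=1$ with probability $f(s+x+y)$.

Let $g$ be a test of the public view that vanishes when $d(T)=0$. Fix $B$ and $G$, and put $\hat g_j(T)=\mathbb E_\sigma[\sigma_jg(\sigma,T)]$. Since $\sum_j\hat g_j=0$,
$$P_{10}[g]-P_{01}[g]=\frac2m\sum_{j\in G}\big(T_{B\cup\{j\}}-T_B\big)[\hat g_j].$$
By (4), $\sum_j|\hat g_j|\le d\sqrt{2m\,\mathbb E_\sigma g^2}$. By (2) and Cauchy–Schwarz, the difference is at most
$$(e^\epsilon-1)\sqrt{8/m}\,\sqrt{T_B[d]\;T_B[\mathbb E_\sigma g^2]}+\mathrm{negl}$$
in absolute value.

Average over $B$ and $G$, apply Cauchy–Schwarz again, and use (1) on both factors. With $R=(P_{01}+P_{10})/2$, we obtain
$$|P_{10}[g]-P_{01}[g]|\le\lambda\sqrt{f(s+1)\,R[g^2]}+\mathrm{negl},\qquad\lambda=e^\epsilon(e^\epsilon-1)\sqrt{32/r}.$$
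Dividing by $f(s+1)$ shows that $P_{01},P_{10}$ are $\lambda$-close conditioned on $d=1$. Lemma 1, with $z=d(T)$ and $Z=\{1\}$, completes the proof. □

*Theorem 1:* There is an absolute constant $C$ such that the following holds if io-KA does not exist. Let $\Pi$ be an efficient $\epsilon$-CDP protocol with $1/\mathrm{poly}\le\epsilon\le1$. For all neighbors $D,D+u$ and every test $g$,
$$\big|\mathbb Eg(M_\Pi(D+u))-\mathbb Eg(M_\Pi(D))\big|\le\frac{C\epsilon}{\sqrt r}\sqrt{\mathbb E\,g(M_\Pi(D))^2}+\mathrm{negl}.$$

*Proof:* If $r<4$ or $\gamma>1/2$, then $r$ is bounded by an absolute constant, and (2) suffices. Otherwise fix a placement, and approximate $g$ by a statistic $z$ as in Lemma 2. Let $p_s$ be the distribution of $z$ under $\bar T_s$.

Let $\zeta$ be any inverse polynomial. For a large enough polynomial $q$, the set $Z=\{z:p_1(z)\ge1/q\}$ misses at most $\zeta$ of the mass of both $p_1$ and $p_0$; for $p_0$ this uses (1). Lemma 3 gives $p_1(z)^2/p_0(z)\le(1+2\gamma)p_2(z)$ on $Z$. Therefore
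$$\sum_Z\frac{(p_1-p_0)^2}{p_0}\le(1+2\gamma)-2(1-\zeta)+1=2\gamma+2\zeta.$$
Apply Cauchy–Schwarz on $Z$. Both $\zeta$ and the approximation error are arbitrary inverse polynomials, so
$$|\bar T_1[g]-\bar T_0[g]|\le\sqrt{2\gamma\,\bar T_0[g^2]}+\mathrm{negl}.$$
Here $\gamma=O(\epsilon^2/r)$. Averaging over placements, using concavity of the square root, gives the claim. □

### 4.3 Higher Differences

Theorem 1 says little about rare events. Lemma 3 will prevent their probabilities from increasing quickly, but it allows $f(s)=f(0)e^{-\epsilon s}$ when $f(0)$ is small. To exclude this, we show that $f$ is very close to a polynomial of constant degree.

For a multilinear polynomial $F$ in variables $X_j$, $j\notin B$, let $\langle F\rangle_B$ be the signed measure obtained by replacing each monomial $X^A=\prod_{j\in A}X_j$ with $T_{B\cup A}$. Let $G_1,\dots,G_t$ be disjoint sets of parties, each of even size $m$ and disjoint from $B$. Let $Y_i$ be the average of $X_jX_k$ over the pairs $\{j,k\}\subseteq G_i$.

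*Lemma 4:* Let $\epsilon$ be constant. For each constant $t\ge0$ there is $C_t=C_t(\epsilon)$ such that, for all such sets and every test $g$,
$$\Big|\Big\langle\prod_{i=1}^t(1-Y_i)\Big\rangle_B[g]\Big|\le C_t\,m^{-t/2}\sqrt{T_B[g^2]}+\mathrm{negl}.$$

*Proof:* We use induction on $t$. The case $t=0$ is Cauchy–Schwarz. Let $t\ge1$. Implied constants below depend only on $t$ and $\epsilon$.

**(1) A two-party protocol.** Publicly choose independent random cuts of $G_1,\dots,G_t$, denoted together by $\sigma$. The parties in $B$ add $u$. Alice secretly chooses a uniform set $I\subseteq[t]$ with $|I|\equiv x\pmod 2$. For each $i\in I$, she adds $u$ at a uniform party on her side of $G_i$. Bob does the same with $y$ and his sides. Put
$$a_i=\frac1m\sum_{j\in G_i}(1+\sigma_j)X_j,\qquad b_i=\frac1m\sum_{j\in G_i}(1-\sigma_j)X_j.$$
Given $\sigma$, the transcript has distribution
$$4^{-t}\Big\langle\Big(\prod_i(1+a_i)+(-1)^x\prod_i(1-a_i)\Big)\Big(\prod_i(1+b_i)+(-1)^y\prod_i(1-b_i)\Big)\Big\rangle_B.$$
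Let $U_\sigma=\prod_i(1-a_i)(1+b_i)$. Negating $\sigma$ exchanges $a_i$ and $b_i$. Thus, given $\sigma$,
$$P_{01}-P_{10}=2\cdot4^{-t}\langle U_\sigma-U_{-\sigma}\rangle_B,\qquad P_{00}-P_{11}=2\cdot4^{-t}\langle U_\sigma+U_{-\sigma}\rangle_B.\tag{5}$$

Direct expansion gives
$$(1-a_i)(1+b_i)=(1-Y_i)+\sum_Ac_A(\sigma)X^A,\tag{6}$$
where $A$ ranges over the subsets of $G_i$ of size one or two, and
$$c_{\{j\}}=-\frac{2\sigma_j}m,\qquad c_{\{j,k\}}=\frac2{m^2}\Big(\sigma_j\sigma_k+\frac1{m-1}\Big).$$
These coefficients have mean zero, so $\mathbb E_\sigma U_\sigma=\prod_i(1-Y_i)$. By (5), $T$ has the same distribution under $P_{01}$ and $P_{10}$. The difference of its distributions under $P_{00}$ and $P_{11}$ is
$$4^{1-t}\Big\langle\prod_i(1-Y_i)\Big\rangle_B.\tag{7}$$

**(2) The coefficients are small.** On the subsets in (6), define a probability distribution by $\nu(\{j\})=1/(2m)$ and $\nu(\{j,k\})=1/(m(m-1))$. We claim that every function $\phi$ of the cut of $G_i$ satisfies
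$$\sum_A\frac{(\mathbb E\,\phi c_A)^2}{\nu(A)}\le\frac{20}m\,\mathbb E\phi^2.\tag{8}$$
By (4), the singletons contribute at most $(16/m)\mathbb E\phi^2$. For the pairs, put $\phi_0=\phi-\mathbb E\phi$, so that $\mathbb E\phi c_{\{j,k\}}=(2/m^2)\mathbb E\phi_0\sigma_j\sigma_k$. Applying (4) to $\phi_0\sigma_j$ for each $j$ gives $\sum_{j<k}(\mathbb E\phi_0\sigma_j\sigma_k)^2\le m\,\mathbb E\phi^2$. The pairs thus contribute at most $(4/m)\mathbb E\phi^2$, which proves (8).

For $S\subseteq[t]$, let $A$ now range over unions of one such subset from each $G_i$, $i\in S$. Define $c_A$ and $\nu(A)$ as products. The cuts are independent and operator norms multiply under tensor products. So (8) holds for every function of $\sigma$, with the factor $(20/m)^{|S|}$.

**(3) The public view hides which party has which bit.** Let $g(\sigma,T)$ be a test, and put $g_A(T)=\mathbb E_\sigma[c_A(\sigma)g(\sigma,T)]$. By (6),
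$$\mathbb E_\sigma\langle U_\sigma\rangle_B[g(\sigma,\cdot)]=\sum_{S\subseteq[t]}\ \sum_A\Big\langle\prod_{i\notin S}(1-Y_i)\Big\rangle_{B\cup A}[g_A].$$

Let $S\ne\emptyset$. The induction hypothesis applies with base set $B\cup A$. Since $|A|\le2t$, (1) gives $T_{B\cup A}[g_A^2]\le e^{2t\epsilon}T_B[g_A^2]+\mathrm{negl}$. There are polynomially many sets $A$. Up to a negligible error, the inner sum is therefore bounded in absolute value by
$$\begin{aligned}O\big(m^{-(t-|S|)/2}\big)\sum_A\sqrt{T_B[g_A^2]}&\le O\big(m^{-(t-|S|)/2}\big)\sqrt{\sum_A\frac{T_B[g_A^2]}{\nu(A)}}\\&\le O\big(m^{-t/2}\big)\sqrt{T_B[\mathbb E_\sigma g^2]}.\end{aligned}$$

The same estimates hold for $U_{-\sigma}$. The term $S=\emptyset$ is the same in both expansions and cancels in $P_{01}-P_{10}$. At most $2t$ copies are added beyond $B$, so (1) also gives $T_B[\mathbb E_\sigma g^2]\le e^{2t\epsilon}R[g^2]+\mathrm{negl}$, where $R=(P_{01}+P_{10})/2$. Hence $P_{01},P_{10}$ are $\lambda$-close for $\lambda$ a constant multiple of $m^{-t/2}$, which is at least $1/\mathrm{poly}$.

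**(4) Cut and paste.** By Lemma 2, the distributions of $T$ under $P_{00}$ and $P_{11}$ are $O(m^{-t/2})$-close. Their difference is (7). By (1), the second moment of a test under either is at most $e^{2t\epsilon}$ times its second moment under $T_B$, up to a negligible term. This completes the induction. □

Now let $r\ge4t$, $m=2\lfloor r/(4t)\rfloor$ and $s\le r/2$. Average Lemma 4 over uniform disjoint sets $B,G_1,\dots,G_t$ with $|B|=s$. The set $B$ together with random pairs from $i$ of the groups is uniform of size $s+2i$. For the function $f$ of Lemma 3 and all large $\kappa$, we obtain
$$\Big|\sum_{i=0}^t(-1)^i\binom ti f(s+2i)\Big|\le C_t'\,r^{-t/2},\tag{9}$$
where $C'_t$ depends only on $t$ and $\epsilon$.

### 4.4 Differentially Private Placement

*Theorem 2:* For all constants $\epsilon,\eta,c>0$ there is $r_0$ such that the following holds if io-KA does not exist. For every efficient $\epsilon$-CDP protocol $\Pi$ with $r\ge r_0$ parties, $M_\Pi$ is $(r^{-1/2+\eta},r^{-c})$-CDP. In particular, if $r\ge\kappa^{\Omega(1)}$, then $M_\Pi$ is $r^{-1/2+\eta}$-CDP for every constant $\eta>0$.

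*Proof:* We may assume $\eta<1/2$. By thresholding and averaging, it suffices to treat a Boolean test $d$ and a fixed placement. Put $f(s)=\bar T_s[d]$ and $\beta=r^{-c}/2$. Let $\kappa$ be large, and let $r_0$ be large in terms of $\epsilon,\eta,c$. Then $\gamma=\Theta(1/r)$ and $1-\gamma\ge e^{-2\gamma}$.

**(1) Adding a user.** Put $\ell=\lceil\sqrt{\ln(1/\beta)/\gamma}\,\rceil\le r/4$ and $a=4\gamma\ell=O(\sqrt{\log r/r})$. We claim that
$$f(s+1)\le\max\{\beta,\ e^af(s)\}\qquad\text{for all }s\le r/4.\tag{10}$$
Suppose not. By Lemma 3, the ratio of consecutive values of $f$ loses at most a factor $e^{2\gamma}$ per step, as long as the values are at least $\beta$. By induction on $i\le\ell$,
$$\frac{f(s+i+1)}{f(s+i)}>e^{a-2\gamma i}\ge e^{2\gamma\ell}>1,$$
and in particular the values stay above $\beta$. Then $f(s+\ell+1)>\beta e^{2\gamma\ell^2}\ge1/\beta>1$, which is impossible.

Taking $s=0$ in (10) gives $f(1)\le e^af(0)+\beta$, and $a\le r^{-1/2+\eta}$.

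**(2) Removing a user.** If $f(0)<2\beta$, there is nothing to prove, so assume $f(0)\ge2\beta$. Put $K=\lfloor r^{(1-\eta)/2}\rfloor$ and $F(i)=f(2i)$. Since $2Ka\le\ln2$, (10) gives
$$0\le F(i)\le2f(0)\qquad(0\le i\le K).$$

Choose a constant $t\ge2$ with $t\eta/2\ge c+1$. Let $H$ be the polynomial of degree less than $t$ that equals $F$ at $0,\dots,t-1$. By (9), the $t$-th differences of $F-H$ are at most $C_t'r^{-t/2}$. Summing $t$ times gives
$$|F(i)-H(i)|\le\binom it C_t'r^{-t/2}\le C_t'r^{-t\eta/2}\le\beta\qquad(0\le i\le K).$$
Hence $|H(i)|\le3f(0)$ at these integers.

Put $J=\lfloor K/t\rfloor$. The polynomial $x\mapsto H(Jx)$ is bounded by $3f(0)$ at $x=0,\dots,t-1$. By Lagrange interpolation, its derivative on $[0,1]$ is $O_t(f(0))$. Therefore
$$|f(2)-f(0)|=|H(1)-H(0)|=O_t\big(f(0)/K\big).$$
In particular $f(2)>\beta$, so (10) gives $f(2)\le e^af(1)$. We conclude that
$$f(0)\le e^{a+O_t(1/K)}f(1)\le\exp\big(r^{-1/2+\eta}\big)f(1).$$

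This proves the first claim. If $r\ge\kappa^{\Omega(1)}$, it applies for every $c$ once $\kappa$ is large, so the additive term is negligible. □

## 5 Analysis

### 5.1 Boosted Utility and Key Agreement

*Theorem 3:* Let $\epsilon,\eta>0$ be constants, and let $r\ge\kappa^{\Omega(1)}$. Suppose that a pooled task is solved by an efficient $\epsilon$-CDP curator, but that on no infinite set of security parameters is it solved by an efficient $r^{-1/2+\eta}$-CDP curator. Then the following are equivalent:

1. On some infinite set of security parameters, an efficient $\epsilon$-CDP $r$-party protocol solves the task.
2. io-KA exists.

*Proof:* If 1 holds and 2 fails, apply Theorem 2 on that infinite set. The curator $M_\Pi$ contradicts the hypothesis.

If 2 holds, each party agrees on a long key with party 1 by repeating the key agreement. It then sends its log to party 1, padded to a fixed length and masked with the key. Party 1 runs the curator on the pooled log and publishes the result. (On inputs with more than $n$ users in total, it must also remain private. For this it keeps the first $n$ users and uses the safeguard below.)

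By a hybrid argument, the masked messages can be replaced by random strings. The transcript is then indistinguishable from a post-processing of the published result, so it is as private as that result. □

**Convention on the size bound.** The safeguard is an assumption on the curator, and we state it explicitly. The implication from 2 to 1 requires the given curator to be defined and $\epsilon$-CDP on all logs that the parties can jointly hold, that is, on logs of up to $rn$ users. Party 1 then runs it on the whole pooled log, and no users are discarded. Theorem 3 is to be read with this requirement. Utility is still required only on logs of at most $n$ users. The implication from 1 to 2 needs no such requirement.

The protocol just described protects against an eavesdropper. Running the protocol of [15] over the encrypted channels also protects against any semi-honest minority. With oblivious transfer, one can protect against any semi-honest coalition [16].

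### 5.2 Statistically Private Protocols

*Theorem 4:* Suppose that $\Pi$ satisfies (1), with $\delta=0$, for all functions into $[0,1]$, efficient or not. Then, for the same parameter ranges, the conclusions of Theorems 1 and 2 hold for unbounded tests, with no assumption about key agreement.

*Proof:* Read "test" as any polynomially bounded function. Only Lemma 1 needs a new proof.

Let $P,Q$ be $P_{01},P_{10}$ conditioned on $Z$. Closeness, applied to $g=(P-Q)/(P+Q)$, gives $\sum_v(P-Q)^2/(P+Q)\le\lambda^2$ for large $\kappa$. Hence $(\sum_v\sqrt{PQ})^2\ge1-\lambda^2$. Two applications of Cauchy–Schwarz and the identity $P_{00}P_{11}=P_{01}P_{10}$ give
$$\sum_Z\frac{p_{00}p_{11}}w\ge\frac1{w(Z)}\Big(\sum_{v:\,z(v)\in Z}\sqrt{P_{00}(v)P_{11}(v)}\Big)^2=w(Z)\Big(\sum_v\sqrt{PQ}\Big)^2.$$
This implies (3). □

### 5.3 Optimality

Let each party publish the number of its users who posed a fixed query, plus discrete Laplace noise of scale $1/\epsilon$. With probability $0.9$, the sum is within an integer $\alpha=O(\sqrt r/\epsilon)$ of the pooled count.

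If $n>2\alpha$, any curator with this accuracy distinguishes count $0$ from count $2\alpha+1$ with advantage $0.8$. Some pair of neighbors is then distinguished with advantage $\Omega(\epsilon/\sqrt r)$. So the order in Theorem 1 and the exponent $1/2$ in Theorem 2 cannot be improved.

## 6 Publishing Frequent Queries

Let each history be a set of at most $h$ query-url pairs, from a universe of at least $h$ pairs. A sanitizer has *threshold* $\tau\le n$ if it publishes each pair posed by at least $\tau$ users with probability at least $2/3$, and each pair posed by nobody with probability at most $1/3$. This is a pooled task.

*Theorem 5:* Assume that io-KA does not exist, and let $1/\mathrm{poly}\le\epsilon\le1$. Every efficient $\epsilon$-CDP $r$-party protocol with threshold $\tau$ has $\tau\ge\sqrt{rh}/(13C\epsilon)$ for all large $\kappa$, where $C$ is the constant of Theorem 1.

*Proof:* We apply a fingerprinting argument [17], [18] to $M_\Pi$. Take $\tau$ users and $h$ pairs. Independently for each pair $i$, draw a count $c_i\in\{0,\dots,\tau\}$ with probabilities
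$$q_c=\frac1{W\sqrt{(c+1)(\tau-c+1)}},$$
and give the pair to a uniform set of $c_i$ users. Comparison with $\int_0^1dx/\sqrt{x(1-x)}$ shows that the normalizing constant satisfies $W\le\pi$.

Fix a user $j$, and let $c$ be the number of other users holding pair $i$. Put $\alpha_c=q_{c+1}(c+1)/\tau$ and $\beta_c=q_c(\tau-c)/\tau$. These are the probabilities that $c$ others hold the pair and $j$ does, or does not, hold it. Define the score $s_{ij}$ to be $1/\alpha_c$ in the first case and $-1/\beta_c$ in the second.

Given the other users' histories, the scores of $j$ are independent with mean zero. Since $1/\alpha_c\le W\tau\sqrt{2\tau/(c+1)}$, and symmetrically for $\beta_c$,
$$\mathbb Es_{ij}^2=\sum_{c=0}^{\tau-1}\Big(\frac1{\alpha_c}+\frac1{\beta_c}\Big)\le4\sqrt2\,\pi\tau^2<18\tau^2.$$

Let $O_i$ indicate that pair $i$ is published, and let $g_j=\sum_is_{ij}O_i$. For each fixed log, this is a test. If $M_\Pi$ is run without user $j$, then, over the random log, $g_j$ has mean zero and second moment at most $18h\tau^2$. Theorem 1 and Jensen's inequality show that, on the full log,
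$$\mathbb Eg_j\le C\epsilon\tau\sqrt{18h/r}+\mathrm{negl}.$$

On the other hand, let $\psi_i(c)=\Pr[O_i=1\mid c_i=c]$ on the full log. Then
$$\frac1\tau\sum_j\mathbb E\,s_{ij}O_i=\sum_{c=0}^{\tau-1}\big(\psi_i(c+1)-\psi_i(c)\big)=\psi_i(\tau)-\psi_i(0)\ge\frac13-\mathrm{negl}.$$
Summing over $i$ and comparing the two bounds proves the theorem, since $3\sqrt{18}<13$. □

For comparison, let $\delta=\kappa^{-\log\kappa}$. Gaussian thresholding gives a curator the threshold $O(\sqrt h\log(h/\delta)/\epsilon)$ [19]. On a universe of polynomial size, the parties can each publish a histogram with Gaussian noise and threshold the sum. This gives $O(\sqrt{rh\log(1/\delta)}/\epsilon)$.

For such universes, therefore, without io-KA no amount of interaction or computational hardness improves on this local method by more than a factor $O(\sqrt{\log(1/\delta)})$.

## 7 Related Work

**Search Log Sanitization.** Korolova et al. [2] introduced differentially private release of queries and clicks, and Gopi et al. [19] improved the selection of published items. The collaborative model and the comparison with local sanitization come from Hong et al. [1]. Our proofs use no property of their sanitizer.

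**Multiparty Differential Privacy.** Statistical lower bounds are known for sums [3], [4] and for the two-party inner product [20]. Kairouz et al. [21] showed that randomized response is optimal for one-bit inputs under pure statistical privacy. These arguments use the product structure of transcript probabilities, which efficient observers need not be able to see.

**Privacy Amplification.** Random assignment is known to amplify statistical privacy through shuffling [22], random check-ins [23] and random allocation [24]. Lowy and Razaviyayn [25] used shuffling to transfer centralized lower bounds to a class of interactive federated algorithms. Theorem 4 belongs to this line, and for pure privacy a sharper bound follows by combining [21] with [24]. Our contribution is the computational statement, which is false if key agreement exists.

**Necessary Cryptographic Assumptions.** Sufficiently accurate two-party XOR protocols imply oblivious transfer [5], [7]. Nontrivial inner product protocols imply key agreement [8], and more accurate ones imply oblivious transfer [9]. For these two functions, those conclusions are stronger than ours.

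The closest general result is the dichotomy of Haitner et al. [6], which treats two-party protocols with one-bit outputs at constant precision. Our amplification theorems need every inverse-polynomial precision. Lemma 1 borrows the combination of distillation and small leakage from [7], and a random split of the coordinates between Alice and Bob appears in [8]. To our knowledge, the induction of Lemma 4 and the resulting theorem for all pooled tasks are new.

## 8 Conclusion

Unless infinitely-often key agreement exists, every efficient collaborative sanitizer with constant $\epsilon$ and sufficiently many parties is matched by a curator with privacy parameter $r^{-1/2+\eta}$ and additive term $r^{-c}$. This holds for every pooled utility measure. In this sense, public-key cryptography is necessary for the boost sought in [1].

The result has limits. Its constants are large, so it says nothing useful about the two to ten parties in the experiments of [1]. The key agreement is non-uniform and infinitely often. We also do not show that oblivious transfer is necessary. It would be interesting to replace the factor $r^\eta$ by a polylogarithmic one, and to treat parties whose number of users is fixed in advance.
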